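# On the Statistical Optimality of Structured Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variants of Dropout, such as DropBlock, remove groups of neurons together and often generalize better than Dropout itself. The regularizer that DropBlock induces is known for linear networks, but this does not say how well a trained network predicts, or whether blocks help. We show that DropBlock is an optimal procedure for aggregating its blocks, which may be non-linear subnetworks with unbounded weights. After a fixed rescaling and clipping at test time, a network trained on $N$ samples has squared loss at most that of the best bounded single block plus $O(V\log N/N)$, where $V$ is the pseudo-dimension of one block. This holds for every distribution with bounded labels. Under the retain-probability schedule of Pal et al., it is uniform in the number $k\ge2$ of blocks. The rate is minimax up to logarithms for ReLU blocks, and can fall to $N^{-1/2}$ if the masks are switched off. We extend the result to correlated masks and to the logistic loss. Finally, we prove an exponential separation: on one fixed distribution, dropping ReLU neurons in pairs reaches error $\varepsilon$ with $\tilde O(1/\varepsilon)$ samples, whereas Dropout, with or without weight decay, needs $e^{\Omega(1/\varepsilon)}$.

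## 1. Introduction

Dropout was introduced as a cheap way to average many subnetworks [23]. Later variants drop whole regions, channels or branches, and DropBlock [8] is among the most successful. Three statistical questions about these methods are basic. Is the averaging they perform optimal in any precise sense? Do they control the test error of a non-linear network whose width and weights are unrestricted? Can dropping blocks be provably better than dropping single neurons?

**Related Work.** Write a network as a sum of $k$ blocks $g_1,\dots,g_k$, and let $\|\cdot\|_N$ be the root mean square over $N$ training points. If each block is retained independently with probability $\theta$, the training objective is

$$
J=\mathbb E_z\Big\|y-\frac1\theta\sum_{i=1}^k z_ig_i\Big\|_N^2
=\Big\|y-\sum_{i=1}^kg_i\Big\|_N^2+\frac{1-\theta}{\theta}\sum_{i=1}^k\|g_i\|_N^2. \tag{1}
$$

For linear networks with one neuron per block, the penalty induces a squared nuclear norm [6, 17]. Pal, Lane, Vidal and Haeffele [19] showed that larger blocks induce a squared spectral $k$-support norm, provided that $\theta$ decreases with the width at a specific rate. They offered this as a step toward explaining the advantage of DropBlock, but did not bound the test error.

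Existing generalization bounds for dropout use norms of the weights or the value of the explicit regularizer [1, 15, 28]. Improved rates are known under special assumptions, such as a topic model [26] or a margin in the kernel regime [16]. We know of no earlier distribution-free optimal rate for the excess loss of structured dropout, and of no sample-complexity separation between block sizes.

The closest technical work concerns aggregation. A rule that selects one member of a non-convex class can have excess loss of order $N^{-1/2}$, whereas rules that combine members reach order $1/N$, up to logarithms [2, 9, 13, 21]. One such rule is *Q-aggregation* [7, 11], a convex program over all mixtures of a finite dictionary. The same criterion is used for ensembles under the name negative correlation learning [14], and Webb et al. [27] noted links between such ensemble training and Dropout. Our probabilistic argument follows [11] and the offset method of [10, 13].

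**Paper Contributions.** We observe that (1) is a rescaled Q-aggregation criterion, and that the schedule of [19] is exactly the one that keeps its parameter fixed. The existing theory does not apply directly: a network has finitely many equally weighted blocks, so its feasible set is not convex, and its blocks are unbounded. We overcome both obstacles and prove an oracle inequality with leading constant one at every width (Theorem 3). Thus DropBlock attains the optimal rate for which special aggregation procedures were designed.

We then treat correlated masks and other losses (Theorems 7 and 8). Finally, we show that the block size determines what a ReLU network can learn. Dropout can be exponentially worse than dropping pairs (Theorem 10). More generally, blocks of size $r$ can fail completely on targets with $O(r\log^2N)$ neurons (Theorem 11).

## 2. DropBlock Analysis

Let $(x_t,y_t)$, $t=1,\dots,N$, be independent samples from a distribution with $|y|\le1$, where $N\ge2$. Write $L(f)=\mathbb E(y-f(x))^2$ and $L_N(f)=\|y-f\|_N^2$. As in [19], the blocks form a fixed partition of the network. Each block has its own parameters and ranges over a class $\mathcal G$ that is closed under scalar multiplication and has pseudo-dimension at most $V\ge1$.

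The main example is a hidden layer of $kr$ ReLU neurons on $\mathbb R^n$, for which

$$
\mathcal G_r=\Big\{x\mapsto\sum_{j=1}^r u_j(v_j\cdot x)_+\ :\ u_j\in\mathbb R,\ v_j\in\mathbb R^n\Big\}.
$$

A constant input coordinate supplies biases. Deep blocks are also allowed: a ReLU block with $p$ parameters and depth $\ell$ has $V=O(p\ell\log p)$ [3].

Throughout this section $k\ge2$ and $0<\theta<1$. Define

$$
m=1+(k-1)\theta,\qquad \bar\theta=\frac{k\theta}{m},\qquad \kappa=\bar\theta(1-\bar\theta)\Big(1-\frac1k\Big). \tag{2}
$$

Here $m$ is the expected number of retained blocks, given that a particular block is retained. The schedule of [19] is $\theta=\bar\theta/(\bar\theta+(1-\bar\theta)k)$ with $\bar\theta$ fixed. For example, $\theta=1/(k+1)$ gives $\bar\theta=1/2$ and $\kappa\ge1/8$ for every $k$.

Let $[t]_B$ denote $t$ clipped to $[-B,B]$. We study the following predictor.

> **Algorithm 1: DropBlock Predictor**
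> 1. Find $g_1,\dots,g_k\in\mathcal G$ with $J\le\inf J+\bar\theta/N$.
> 2. Set $h_i=(k/\bar\theta)\,g_i$ and $B=1+2/\kappa$.
> 3. Predict $\hat f(x)=\big[\frac1k\sum_i[h_i(x)]_B\big]_1$.

The training objective is unchanged. Where no clip is active, $\hat f$ is the usual test-time network divided by $\bar\theta$. Some safeguard such as clipping is needed, because a block with spare neurons can place a tall ridge between the training points without changing $J$.

**Analysis Technique.** Section 2.1 rewrites $J$ in terms of the rescaled blocks. Section 2.2 compares a trained network with a random network in which some blocks have been exchanged for a competitor. This shows that the trained network beats the competitor on the sample, by a margin proportional to the mean squared distance of its blocks from the competitor. In Section 2.3 this margin absorbs the sampling error, and only the complexity of one block remains. All proofs are in the Appendix.

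### 2.1. Criterion Induced by DropBlock

Let $\bar h=\frac1k\sum_ih_i$.

**Lemma 1.** *The objective (1) equals $(1-\bar\theta)\|y\|_N^2+\bar\theta\,Q(h)$, where*

$$
Q(h)=\bar\theta\,L_N(\bar h)+(1-\bar\theta)\,\frac1k\sum_{i=1}^kL_N(h_i). \tag{3}
$$

This is the Q-aggregation criterion, evaluated at the uniform mixture of the blocks.

### 2.2. DropBlock Induces an Offset Inequality

Up to a constant factor, the regularizer studied in [19] is

$$
\Lambda(f)=\inf\Big\{p\sum_{i=1}^p\|g_i\|_N^2\ :\ p\ge1,\ g_i\in\mathcal G,\ \sum_ig_i=f\text{ on the sample}\Big\}.
$$

After rescaling, the relevant quantity is the gap $\Delta(f)=\Lambda(f)-\|f\|_N^2\in[0,\infty]$. It vanishes for every $f\in\mathcal G$, however large the weights of $f$ are.

**Theorem 2.** *For every function $f$, the blocks of Algorithm 1 satisfy*

$$
L_N(\bar h)+\frac\kappa k\sum_{i=1}^k\|h_i-f\|_N^2\le L_N(f)+\frac{\Delta(f)}m+\frac1{\kappa N}. \tag{4}
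$$

*If $\theta<1/2$, then (4) also holds, with $\kappa$ replaced by $\kappa'=\min\{m-1,1-2\theta\}/m$, whenever no replacement of a single block lowers $J$ by more than $\bar\theta/(kN)$.*

The second statement requires no global optimization. Since $Q\ge0$ and $Q(0)\le1$, such a network is reached from zero after at most $kN$ single-block replacements.

### 2.3. DropBlock Attains the Optimal Rate

We now state the main result. The letters $C$ and $c$ denote positive absolute constants.

**Theorem 3.** *Fix $\delta\in(0,1)$ and a function $f$ with $|f|\le1$ almost surely. With probability at least $1-\delta$, every output of Algorithm 1 satisfies*

$$
L(\hat f)\le L(f)+\frac{\Delta(f)}m+C\,\frac{V\log N+\log(1/\delta)}{\kappa N}. \tag{5}
$$

*In particular, with probability at least $1-\delta$,*

$$
L(\hat f)\le\inf_{g\in\mathcal G,\ |g|\le1\text{ a.s.}}L(g)+C\,\frac{V\log N+\log(1/\delta)}{\kappa N}. \tag{6}
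$$

*The same holds for the blockwise optimal networks of Theorem 2, with $\kappa'$ in place of $\kappa$ both here and in Algorithm 1.*

No assumption is made on the inputs, and the regression function need not be close to $\mathcal G$. For fixed $\bar\theta$, the bound (6) is uniform in $k$, even when the network has far more parameters than samples. Inequality (5) describes the effect of retaining more blocks. The gap $\Delta(f)$ is divided by $m$, while $1/\kappa\le2m/(1-\theta)$ for $m\ge2$.

**Corollary 4.** *For $\mathcal G=\mathcal G_r$ and $\theta=1/(k+1)$, the excess loss in (6) is at most*

$$
C\,\frac{rn\log(2rn)\log N+\log(1/\delta)}N .
$$

Up to logarithms, no method does better.

**Proposition 5.** *Let $n\ge2$. For every learning rule there is a distribution on which its expected loss exceeds the infimum in (6), with $\mathcal G=\mathcal G_r$, by at least $c\min\{1,rn/N\}$.*

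## 3. Generalized Dropout Framework

We now allow the mask $z\in\{0,1\}^k$ to have dependent entries. The objective $J$ is the expectation in (1).

**Definition 6.** *A mask is **regular** if $\theta=\Pr(z_i=1)>0$ and $m=\mathbb E[\sum_jz_j\mid z_i=1]$ do not depend on $i$. For a regular mask, let*

$$
S_{ij}=\frac{\Pr(z_j=1\mid z_i=1)}m,\qquad \gamma=\lambda_{\min}(S),\qquad \kappa=\gamma\Big(1-\frac1m\Big),\qquad \bar\theta=\frac{k\theta}m .
$$

The matrix $S=\mathbb E[zz^\top]/(m\theta)$ is symmetric, stochastic and positive semidefinite. Hence $\kappa>0$ exactly when the possible masks span $\mathbb R^k$ and two blocks are sometimes retained together. For independent masks these definitions agree with (2).

**Theorem 7.** *For a regular mask, $J=(1-\bar\theta)\|y\|_N^2+\bar\theta\,Q(h)$, where*

$$
Q(h)=\frac1k\sum_{i,j}S_{ij}\langle h_i-y,\,h_j-y\rangle_N. \tag{7}
$$

*If $\kappa>0$, then (4), (5) and (6) hold. Their blockwise versions hold whenever $\kappa'=\min\{1-1/m,\,2\gamma-1/m\}$ is positive.*

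For example, retaining a uniformly random pair gives $\bar\theta=1$ and $\kappa=(k-2)/(4k-4)$, so no rescaling is needed. The theorem also covers independently dropped overlapping windows of length less than $k$ on a ring. In that case $\mathcal G$ describes one unit of the ring, not a whole window.

If the number of retained blocks is fixed and their outputs are bounded, other losses can be treated. The test-time network then needs no modification.

**Theorem 8.** *Let $\mathcal H$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $V$. Suppose that the loss $\ell(y,t)$ is integrable, and that for $|t|\le1$ it is $4$-Lipschitz in $t$ with $0<2\mu\le\partial_t^2\ell\le2\nu$. Consider a regular mask with $\gamma>0$ that always retains exactly $m\ge4\nu/\mu$ blocks. With probability at least $1-\delta$, every $h\in\mathcal H^k$ that minimizes*

$$
\mathbb E_z\,\frac1N\sum_{t=1}^N\ell\Big(y_t,\frac1m\sum_iz_ih_i(x_t)\Big)
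$$

*to within $1/N$ satisfies*

$$
\mathbb E\,\ell(y,\bar h(x))\le\inf_{f\in\mathcal H}\mathbb E\,\ell(y,f(x))+C\,\frac{V\log N+\log(1/\delta)}{\mu\gamma N}.
$$

After normalization, this includes the logistic loss with bounded logits.

Returning to the squared loss, we show that the fast rate is due to the masks. It can be lost when either factor of $\kappa$ vanishes.

**Proposition 9.** *Fix $k\ge2$. Suppose that all blocks are always retained, or that exactly one uniformly random block is retained. For all large $N$, there are a class with $V\le k+1$ and a distribution such that, with probability at least $1/3$, every minimizer of $J$ has $L([\bar h]_1)$ exceeding the infimum in (6) by at least $N^{-1/2}/5$.*

## 4. Dropout Analysis

We now compare block sizes in a single ReLU layer, allowing the smaller block size to be tuned freely. Add a weight decay $\omega\sum_j(u_j^2+|v_j|^2)$ to (1), with $\omega\ge0$ and $0<\theta\le1$. We allow any $(k,\theta,\omega)$ such that

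$$
\theta\le0.99,\qquad\text{or}\qquad k\ge2N\ \text{ and }\ (\theta,\omega)\ne(1,0). \tag{8}
$$

This excludes only training with no regularizer, and networks with fewer than $2N$ blocks trained with almost no dropout.

Let $g_1,\dots,g_k\in\mathcal G_r$ be a global minimizer. When $\omega=0$, we break ties as any positive weight decay would: each block has the least weight norm among blocks with the same training outputs. An **$r$-block predictor** is any function

$$
\Big[\sum_i[\alpha g_i]_{B_1}\Big]_{B_2},\qquad 0\le\alpha\le1/\bar\theta,\quad B_1,B_2\in(0,\infty].
$$

This includes the usual test-time network and the predictor of Algorithm 1. All tuning parameters may depend on the data. Dropout is the case $r=1$.

### 4.1. Dropout Can Need Exponentially More Samples

Let $x\in[-1,1]^n$, $n\ge3$, have independent coordinates, with $x_2,\dots,x_n$ uniform. Let $x_1$ have any symmetric law with $\Pr(x_1=0)=0$ and $\Pr(|x_1|\ge1/2)\ge1/3$. The label is the gated feature

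$$
y=x_2\,\mathbf 1\{x_1>0\}.
$$

The functions $((x_1+\eta x_2)_+-(x_1)_+)/\eta$ lie in $\mathcal G_2$, are bounded by one, and converge to $y$ as $\eta\to0$. By Corollary 4, dropping pairs achieves loss $\tilde O(n/N)$ at every width.

**Theorem 10.** *If $N\ge Cn$, then with probability at least $1-C/N$, every $1$-block predictor $f$ satisfies*

$$
L(f)\ge\frac1{128}\Pr\Big(|x_1|\le\frac{c}{N^{1/2+8/(n-2)}\log N}\Big).
$$

For uniform inputs on the cube, Dropout is therefore limited to the rate $N^{-1/2-O(1/n)}$, up to a logarithm. For the law $\Pr(|x_1|\le t)=1/\log(e/t)$, $0<t\le1$, its loss is at least $c/\log N$. This is the exponential separation.

### 4.2. Every Block Size Has a Limit

The benefit of larger blocks does not stop at two.

**Theorem 11.** *For every $r\ge1$ and $N\ge2$, there is a distribution in dimension $O(\log N)$ whose labels $y=\pm1$ are computed exactly by a network with $R=O(r\log^2N)$ neurons, and on which, with probability at least $0.95$, every $r$-block predictor has loss at least $0.99$.*

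The zero predictor has loss one, while Corollary 4 gives loss $\tilde O(r/N)$ for blocks of size $R$. So in the worst case, blocks of size $r$ need $\exp(\Omega(\sqrt{R/r}))$ samples to learn networks with $R$ neurons. The hard distribution here depends on $N$ and has a very small margin. By contrast, in the linear networks of [19] the regularizers $\Lambda$ for block sizes $1$ and $r$ differ by at most a factor $r$.

## 5. Conclusion

We have shown that structured dropout aggregates its blocks at the optimal statistical rate, with no restriction on the weights, the number of blocks or the input distribution. We have also shown that larger blocks can reduce the sample complexity exponentially. The results concern scalar outputs, separately parameterized blocks, and global or blockwise minimizers. Whether stochastic gradient descent reaches such points, and whether the guarantees survive weight sharing between blocks, remain open.

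## A. Notation and Assumptions

We write $P$ for expectation over a fresh sample and $P_N$ for the training average, so that $\langle f,g\rangle_N=P_N(fg)$. For independent uniform signs $\epsilon_t$, let $R_Nf=\frac1N\sum_t\epsilon_tf(x_t,y_t)$. A bar over a function denotes an average over blocks. All suprema are assumed measurable.

The pseudo-dimension of a class is the VC dimension of its subgraphs $\{(x,s):g(x)>s\}$. It does not increase under clipping, positive scaling, or subtraction of a fixed function.

## B. Proofs for Section 2

**Lemma 1 and Theorem 2.** For independent masks, $S=\frac{1-\theta}mI+\frac\theta m\mathbf 1\mathbf 1^\top$. Thus (7) reduces to (3), and

$$
\gamma=1-\bar\theta,\qquad 1-\frac1m=\bar\theta\Big(1-\frac1k\Big),\qquad 2\gamma-\frac1m=\frac{1-2\theta}m .
$$

Both results are therefore instances of the deterministic part of Theorem 7, proved in Appendix C. ∎

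The next two lemmas adapt the arguments of [11, 13].

**Lemma 12.** *Let $\mathcal E$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most $V$. With suprema over $e\in\mathcal E$, let*

$$
T_1=\sup\big(R_Ne-\tfrac18P_Ne^2\big),\quad T_2=\sup(Pe^2-2P_Ne^2),\quad T_3=\sup(P_Ne^2-2Pe^2).
$$

*Then $\mathbb E\exp(NT_j/4)\le5(3N)^{2V}$ for $j=1,2,3$.*

*Proof.* Fix at most $2N$ inputs, and pair each with the $2N+1$ thresholds $-1,-1+1/N,\dots,1$. By Sauer's lemma, the subgraphs produce at most $(3N)^{2V}$ patterns on these pairs. Choosing one function per pattern gives a net that approximates every $e$ to within $1/N$ at these inputs.

For $T_1$, condition on the sample. Passing to the net changes $NT_1$ by at most $2$. For a fixed $e$, the bound $\cosh s\le\exp(s^2/2)$ gives

$$
\mathbb E_\epsilon\exp\big(\tfrac N4(R_Ne-\tfrac18P_Ne^2)\big)\le1 .
$$

Summing over the net proves the claim.

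For $T_2$ and $T_3$, Jensen's inequality lets us replace $P$ by the average over an independent sample $x'_1,\dots,x'_N$. Exchange $x_t$ and $x_t'$ at random. It then suffices to treat the supremum of

$$
\sum_t\big[\tfrac32\epsilon_t(a_t-b_t)-\tfrac12(a_t+b_t)\big],\qquad a_t=e(x_t)^2,\quad b_t=e(x_t')^2 .
$$

Passing to the net changes this sum by at most $6$. Since $(a_t-b_t)^2\le a_t+b_t$, the exponential of one quarter of the sum has conditional mean at most $\exp\big((\frac9{128}-\frac18)\sum_t(a_t+b_t)\big)\le1$. Sum over the net and use $\exp(3/2)<5$. ∎

**Lemma 13.** *Let $\mathcal D$ be a class of pseudo-dimension at most $V$, bounded in absolute value by $4/\kappa$. Let $\phi(x,y,\cdot)$ be $4$-Lipschitz and vanish at zero, and write $\phi(d)$ for $\phi(x,y,d(x))$. With probability at least $1-\delta$, all $d_1,\dots,d_k\in\mathcal D$ satisfy*

$$
(P-P_N)\phi(\bar d)\le\frac\kappa k\sum_i\|d_i\|_N^2+\frac{176}{\kappa N}\log\frac{10(3N)^{2V}}\delta .
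$$

*Proof.* Apply Lemma 12 to $\mathcal E=(\kappa/4)\mathcal D$. Put $\rho(d)=\frac1k\sum_iPd_i^2$ and

$$
Z=\sup_{d\in\mathcal D^k}\big\{(P-P_N)\phi(\bar d)-\tfrac\kappa2\rho(d)\big\}.
$$

Then

$$
(P-P_N)\phi(\bar d)-\frac\kappa k\sum_i\|d_i\|_N^2\le Z+\frac8\kappa T_2. \tag{9}
$$

Since $\rho$ does not depend on the sample, symmetrization and the Cauchy–Schwarz inequality give, for $\lambda>0$,

$$
\mathbb E\exp(\lambda Z)\le\mathbb E\exp\Big(2\lambda\sup_d\big\{R_N\phi(\bar d)-\tfrac\kappa4\rho(d)\big\}\Big).
$$

We use the contraction inequality from the proof of [12, Theorem 4.12]. If $U\subset\mathbb R^2$ is bounded, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $\Phi$ is convex and increasing, then

$$
\mathbb E_\epsilon\Phi\Big(\sup_{(a,b)\in U}(a+\epsilon\varphi(b))\Big)\le\mathbb E_\epsilon\Phi\Big(\sup_{(a,b)\in U}(a+\epsilon b)\Big).
$$

Applying it to one sign at a time replaces $R_N\phi(\bar d)$ by $4R_N\bar d$. The expression in braces is now an average over blocks, so it is at most

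$$
\sup_{d\in\mathcal D}\big\{4R_Nd-\tfrac\kappa4Pd^2\big\}\le\frac{16T_1+2T_3}\kappa .
$$

For $\lambda=\kappa N/144$, convexity and Lemma 12 give

$$
\mathbb E\exp(\lambda Z)\le\mathbb E\exp\big(\tfrac N4(\tfrac89T_1+\tfrac19T_3)\big)\le5(3N)^{2V}.
$$

Apply Markov's inequality to the exponential moments of $Z$ and $T_2$, each with failure probability $\delta/2$, and use (9). ∎

**Theorem 3** (Restated). *Inequality (4) implies (5) and (6).*

*Proof.* We first show that clipping preserves (4). Let $\tilde h_i=[h_i]_B$, and fix a training point. The map $t\mapsto(y-[t]_1)^2$ is $4$-Lipschitz and is at most $(y-t)^2$. Hence

$$
(y-\hat f)^2\le(y-\bar h)^2+\frac4k\sum_i|h_i-\tilde h_i| .
$$

Since $|f|\le1$, we also have

$$
(\tilde h_i-f)^2\le(h_i-f)^2-2(B-1)|h_i-\tilde h_i| .
$$

Our choice of $B$ gives $2\kappa(B-1)=4$, so the clipping terms cancel. With $d_i=\tilde h_i-f$, inequality (4) yields

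$$
L_N(\hat f)-L_N(f)+\frac\kappa k\sum_i\|d_i\|_N^2\le\frac{\Delta(f)}m+\frac1{\kappa N}. \tag{10}
$$

The class $\mathcal D=\{[g]_B-f:g\in\mathcal G\}$ is bounded by $B+1\le4/\kappa$. Apply Lemma 13 with

$$
\phi(x,y,t)=(y-[f(x)+t]_1)^2-(y-f(x))^2 .
$$

Here $P\phi(\bar d)=L(\hat f)-L(f)$ and $P_N\phi(\bar d)=L_N(\hat f)-L_N(f)$. Adding (10) proves (5).

For (6), fix an admissible $f\in\mathcal G$ whose loss is within $1/N$ of the infimum, and use $\Delta(f)=0$. The argument with $\kappa'$ is identical. ∎

Corollary 4 follows from $\kappa\ge1/8$ and $V\le Crn\log(2rn)$ [3].

**Proposition 5** (Restated). *The minimax excess loss over $\mathcal G_r$ is at least $c\min\{1,rn/N\}$.*

*Proof.* We find $M\ge crn$ points on which $\mathcal G_r$ realizes every vector in $[0,1]^M$. For $r\le2$, take the coordinate vectors and one neuron.

For $r\ge3$ we follow [4, 5]. Take $\lfloor r/3\rfloor$ groups of $n-1$ points, such that any $n$ or fewer points are linearly independent. For one group, choose $v\ne0$ orthogonal to it, and choose $w$ so that $w\cdot x$ takes the required values on it. For small $\eta>0$, the function

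$$
\eta^{-1}\big[((v+\eta w)\cdot x)_++((v-\eta w)\cdot x)_+-2(v\cdot x)_+\big]
$$

takes these values on the group and vanishes at all the other points. Sum these functions over the groups.

Now let $x$ be uniform on the $M$ points, and let $y$ be Bernoulli with an arbitrary mean at each point. The excess loss is the average squared error in estimating these $M$ means. By Assouad's lemma [24], its minimax value is at least $c\min\{1,M/N\}$. ∎

## C. Proofs for Section 3

**Theorem 7** (Restated). *A regular mask induces the criterion (7). Its approximate minimizers satisfy (4), (5) and (6), and its blockwise minimizers do so with $\kappa'$.*

*Proof.* Expanding the square gives

$$
J=\|y\|_N^2-2\sum_i\langle y,g_i\rangle_N+\frac m\theta\sum_{i,j}S_{ij}\langle g_i,g_j\rangle_N .
$$

Substituting $g_i=(\theta/m)h_i$ and using $S\mathbf 1=\mathbf 1$ proves the formula for $J$. In particular, Algorithm 1 minimizes $Q$ over $\mathcal G^k$ to within $1/N$.

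Suppose $\Delta(f)<\infty$, and take a representation $f=\sum_{j=1}^pf_j$ on the sample with $f_j\in\mathcal G$. Let $G=pf_j$ for a uniformly random $j$. Then $\mathbb EG=f$ on the sample, and $W=\mathbb E\|G-f\|_N^2$ can be made arbitrarily close to $\Delta(f)$.

Put $d_i=h_i-f$ and

$$
b=\langle\bar d,f-y\rangle_N,\qquad A=\frac1k\sum_{i,j}S_{ij}\langle d_i,d_j\rangle_N,\qquad D=\frac1k\sum_i\|d_i\|_N^2 .
$$

Then $Q(h)=L_N(f)+2b+A$ and $L_N(\bar h)=L_N(f)+2b+\|\bar d\|_N^2$. Since $S\mathbf 1=\mathbf 1$ and $S\succeq\gamma I$,

$$
A\ge\|\bar d\|_N^2+\gamma\big(D-\|\bar d\|_N^2\big). \tag{11}
$$

Form a random network $h'$ as follows. Independently for each $i$, keep $h_i$ with probability $u$, and otherwise replace it by a fresh copy of $G$. Every outcome belongs to $\mathcal G^k$, so no convexity is needed. By independence and $S_{ii}=1/m$,

$$
\mathbb EQ(h')=L_N(f)+2ub+u^2A+\frac{1-u}m(uD+W).
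$$

Therefore

$$
\frac{Q(h)-\mathbb EQ(h')}{1-u}=2b+(1+u)A-\frac{uD+W}m. \tag{12}
$$

Take $u=\gamma$, and note that $\gamma\le S_{ii}=1/m<1$. The left side of (12) is at most $1/((1-\gamma)N)\le1/(\kappa N)$. By (11),

$$
(1+\gamma)A\ge\|\bar d\|_N^2+\gamma D+\gamma^2\big(D-\|\bar d\|_N^2\big)\ge\|\bar d\|_N^2+\gamma D .
$$

So the right side of (12) is at least $L_N(\bar h)-L_N(f)+\kappa D-W/m$. This proves (4).

For the blockwise statement, let $u\to1$. The left side of (12) tends to the sum over $i$ of the expected decrease in $Q$ when only block $i$ is replaced. This sum is at most $1/N$. By (11),

$$
2A-\frac Dm\ge\|\bar d\|_N^2+\Big(1-\frac1m\Big)\|\bar d\|_N^2+\Big(2\gamma-\frac1m\Big)\big(D-\|\bar d\|_N^2\big)\ge\|\bar d\|_N^2+\kappa'D .
$$

This proves (4) with $\kappa'$. The proof of Theorem 3 now gives (5) and (6). ∎

**Theorem 8** (Restated). *With exactly $m\ge4\nu/\mu$ retained blocks, the oracle inequality holds for the loss $\ell$.*

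*Proof.* Fix $f\in\mathcal H$ with expected loss within $1/N$ of the infimum, and define $d_i$, $A$ and $D$ as above. Let $b=P_N[\partial_t\ell(y,f)\,\bar d\,]$, and write

$$
P_N\ell(y,\bar h)-P_N\ell(y,f)=b+\Psi .
$$

Strong convexity gives $\Psi\ge\mu\|\bar d\|_N^2$.

Since $\theta=m/k$, the masked average $\frac1m\sum_iz_id_i$ has mean $\bar d$ and mean squared norm $A$. By strong convexity and (11), the training objective at $h$, minus $P_N\ell(y,f)$, is at least

$$
b+\Psi+\mu\gamma\big(D-\|\bar d\|_N^2\big).
$$

Now keep each $h_i$ independently with probability $\gamma$, and otherwise replace it by $f$. By the upper bound on $\partial_t^2\ell$, the same quantity for this random network has mean at most

$$
\gamma b+\nu\Big(\gamma^2A+\frac{\gamma D}m\Big)\le\gamma b+\frac{2\nu\gamma}mD\le\gamma b+\frac{\mu\gamma}2D .
$$

Here we used $A\le D$ and $\gamma\le1/m$. Comparing the two bounds gives

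$$
(1-\gamma)(b+\Psi)+\frac{\mu\gamma}2D\le\frac1N .
$$

As $\gamma\le1/4$, it follows that $b+\Psi+\frac{\mu\gamma}2D\le2/N$.

The assumptions on $\ell$ force $\mu\le2$, so $\mathcal D=\mathcal H-f$ is bounded by $2\le8/(\mu\gamma)$. Apply Lemma 13 with $\mu\gamma/2$ in place of $\kappa$ and $\phi(x,y,t)=\ell(y,[f(x)+t]_1)-\ell(y,f(x))$. Adding the last inequality completes the proof. ∎

**Proposition 9** (Restated). *Retaining all blocks, or only one, can give excess loss $N^{-1/2}/5$.*

*Proof.* Let $\varepsilon=N^{-1/2}/10$. Take two inputs $a,b$ with label one and probabilities $1/3+\varepsilon$ and $1/3-\varepsilon$. Take further inputs $1,\dots,k$ with label zero and probability $1/(3k)$ each. By the central limit theorem, for large $N$ the following event has probability at least $1/3$: every input is sampled, and $P_N(b)\ge P_N(a)+1/N$.

Both classes below contain $\mathbf 1_a$, whose loss is $P(b)$. It suffices to show that on this event every minimizer vanishes at $a$, since its loss is then at least $P(a)=P(b)+2\varepsilon$.

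If one block is retained, let $\mathcal G$ be the union of the lines spanned by $\mathbf 1_a$ and $\mathbf 1_b$. Here $Q=\frac1k\sum_iL_N(h_i)$, so every $h_i$ equals $\mathbf 1_b$.

If all blocks are retained, let $\mathcal G$ be the union of the lines spanned by $\mathbf 1_a$ and by

$$
\varphi_j=\frac{\mathbf 1_b}{2kN}+\mathbf 1_j-\frac1k\sum_{l=1}^k\mathbf 1_l,\qquad j=1,\dots,k .
$$

The network $2N\sum_j\varphi_j=\mathbf 1_b$ has training loss $P_N(a)$. A network that is nonzero at $a$ must omit some $\varphi_j$. If its value at $j$ is $-s$, then its value at $b$ is $s/(2N)$. Its training loss is therefore at least

$$
P_N(b)\Big(1-\frac s{2N}\Big)^2+\frac{s^2}N\ge P_N(b)-\frac1{4N}>P_N(a),
$$

so it is not a minimizer. Both classes lie in vector spaces of dimension at most $k+1$, which bounds $V$. ∎

## D. Proofs for Section 4

As in [20], we bound the norm of a learned network by the cost of interpolating its training outputs. For a block $g$, let $w(g)=\sum_j|u_j||v_j|$ be its path norm. This bounds the Lipschitz constant of $g$. The squared weight norm is at least $2w(g)$, with equality after balancing each neuron.

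**Lemma 14.** *Suppose that for some $H\ge1$ and $\Gamma>0$ the training inputs satisfy the following.*

1. *Every $g\in\mathcal G_r$ agrees on the sample with a block of path norm at most $H\|g\|_N$.*
2. *$\|(v\cdot x)_+\|_N\le H|v|$ for all $v$.*
3. *Every $q\in\mathbb R^N$ is interpolated by at most $N$ neurons of total path norm at most $\Gamma\|q\|_N$.*

*Then every $r$-block predictor has Lipschitz constant at most $16H^2(\Gamma+\sqrt N)$.*

*Proof.* Let $\beta=(1-\theta)/\theta$, so that $1/\bar\theta=1+\beta/k$. For a minimizer, put

$$
F=\sum_ig_i,\qquad \Sigma=\sum_i\|g_i\|_N,\qquad W=\sum_iw(g_i).
$$

The predictor is $\alpha W$-Lipschitz. Each block has minimal weight norm given its training outputs, so condition 1 gives $W\le H\Sigma$. Optimality under a common scaling of the output weights gives

$$
\|F\|_N^2+\frac\beta k\Sigma^2\le\|F\|_N^2+\beta\sum_i\|g_i\|_N^2\le\langle y,F\rangle_N\le\|F\|_N. \tag{13}
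$$

Since $\|F\|_N\le\Sigma$, this implies $(1+\beta/k)\|F\|_N\le1$.

Suppose that $k<2N$. Then $\beta\ge1/99$ by (8), and (13) gives $\frac\beta k\Sigma^2\le\min\{1,\Sigma\}$. Hence $\alpha W\le H(\sqrt{k/\beta}+1)\le16H\sqrt N$.

Suppose instead that $k\ge2N$. Let $A=\Gamma\|F\|_N$, and interpolate $F$ as in condition 3, using the zero network if $A=0$. Split a neuron of path norm $a$ into $\lceil ka/(2A)\rceil$ equal copies. This produces at most $k/2+N\le k$ neurons, each of path norm at most $2A/k$. Balance them and put them in different blocks.

The resulting network has the same training outputs as $F$, and its total penalty is at most $2\beta H^2A^2/k+2\omega A$. The penalty of the minimizer is at least $\beta W^2/(H^2k)+2\omega W$. Since $\beta+\omega>0$, we obtain $W\le\sqrt2H^2A$. Thus $\alpha W\le\sqrt2H^2\Gamma$. ∎

**Theorem 10** (Restated). *With probability at least $1-C/N$, every $1$-block predictor has loss at least $\frac1{128}\Pr(|x_1|\le cN^{-1/2-8/(n-2)}/\log N)$.*

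*Proof.* We verify the conditions of Lemma 14. In this proof the training inputs are written $x^{(t)}$.

For a unit vector $v$, the variable $v\cdot x$ is symmetric, with second moment at least $1/12$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $\Pr(v\cdot x\ge c)\ge c$.

We use two standard estimates [25]. The empirical probabilities of all halfspaces are within $C\sqrt{n/N}+s$ of their true values, with probability at least $1-2\exp(-2Ns^2)$. An $N\times n$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt N+\sqrt n)$, with probability at least $1-2\exp(-N)$. For $N\ge Cn$ they give

$$
c|v|\le\|(v\cdot x)_+\|_N\le C|v|\qquad\text{for all }v,
$$

except with probability $C\exp(-cN)$. So conditions 1 and 2 hold with an absolute constant $H$.

For condition 3, project onto the last $n-1$ coordinates. The part of the cube within distance $\rho\sqrt n$ of a line through the origin lies in a cylinder of length $2\sqrt n$ and radius $\rho\sqrt n$. Its probability is at most $(C_1\rho)^{n-2}$ for an absolute constant $C_1$. Take $\rho=N^{-3/(n-2)}/C_1$. With probability at least $1-1/N$, every training input is at distance at least $\rho\sqrt n$ from the line through any other. Then $|x^{(t)}|\ge\rho\sqrt n$, and the cosine $c_{st}$ between distinct inputs satisfies $c_{st}^2\le1-\rho^2$.

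Following [18], we use the Hermite expansion of the ReLU. For $v\sim\mathcal N(0,I/n)$,

$$
K_{st}:=\mathbb E_v\,(v\cdot x^{(s)})_+(v\cdot x^{(t)})_+=\frac{|x^{(s)}||x^{(t)}|}n\sum_{j\ge0}a_j^2c_{st}^j ,
$$

where $a_j^2=((j-3)!!)^2/(2\pi j!)\ge cj^{-5/2}$ for even $j\ge2$. Every matrix $(c_{st}^j)$ is positive semidefinite. For $j\ge2\rho^{-2}\log(2N)$, its off-diagonal entries are at most $1/(2N)$ in absolute value, so it is at least $I/2$. Summing over these $j$ gives $\lambda_{\min}(K)\ge c\rho^5(\log N)^{-3/2}$.

Since $\mathbb E|v|^2=1$, every $q\in\mathbb R^N$ satisfies

$$
\sup_{|v|=1}\langle q,(v\cdot x)_+\rangle_N^2\ge\frac{q^\top Kq}{N^2}\ge\frac{\lambda_{\min}(K)}N\|q\|_N^2 .
$$

By duality, the convex hull of the signed unit neurons contains the $\|\cdot\|_N$-ball of radius $1/\Gamma$, where $\Gamma=CN^{1/2+8/(n-2)}\log N$. By Carathéodory's theorem, a boundary point of this hull is a convex combination of at most $N$ signed unit neurons. This gives condition 3.

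Every $1$-block predictor is therefore $L_0$-Lipschitz with $L_0=C\Gamma$. If $0<|x_1|\le1/(8L_0)$ and $|x_2|\ge1/2$, then reversing the sign of $x_1$ changes the label by at least $1/2$ and the prediction by at most $1/4$. The average squared error at the two points is at least $1/64$. Integrate, using the symmetry of $x_1$ and $\Pr(|x_2|\ge1/2)=1/2$. ∎

**Theorem 11** (Restated). *Some distribution labeled by a network with $O(r\log^2N)$ neurons forces every $r$-block predictor to have loss at least $0.99$, with probability at least $0.95$.*

*Proof.* The two classes will lie on either side of a piecewise linear surface. We choose the surface so that any $rn$ training points on it are in general position.

*Step 1: the distribution.* Let $q=\lceil\log_2(10N)\rceil$, $n=q+2$ and $T=32rn$. With $\psi(s)=(1-|s|)_+$, define

$$
F(\xi)=\sum_{l=1}^q\sum_{j=0}^Tw_{lj}\,\psi(T\xi_l-j).
$$

Let $\xi$ be uniform on $[0,1]^q$, let $y$ be an independent uniform sign, and set

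$$
x=(1,\ \xi,\ F(\xi)+\eta y)\in\mathbb R^n .
$$

Then $y=(x_n-F(\xi))/\eta$ is computed by $q(T+3)+2=O(r\log^2N)$ neurons. For now let the $w_{lj}$ be independent standard Gaussians. We fix $w$ and $\eta>0$ at the end.

*Step 2: independence of the surface values.* We use a unique-neighbor argument from hashing [22]. Consider $a$ training points, where $2\le a\le rn$, and one coordinate $l$. Join two points if their $l$th coordinates differ by at most $2/T$.

If this graph has no isolated vertex, it has a dominating set of size at most $a/2$. The probability of this is at most $2^a(2a/T)^{a/2}\le2^{-a}$. The coordinates are independent, and $\sum_{a\ge2}N^a2^{-aq}<0.02$. So with probability at least $0.98$, every such set has a point that is isolated in some coordinate. Call this event $E$.

At an isolated point, some function $\psi(T\xi_l-j)$ is nonzero while it vanishes at the other points of the set. Hence, on $E$, the feature vectors $(\psi(T\xi_l-j))_{l,j}$ of any $rn$ or fewer training points are linearly independent. Conditionally on the sampled $\xi$'s, the corresponding values of $F$ then have a joint density.

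*Step 3: bounded weights.* Write a block as $g=\sum_{j=1}^r\sigma_j(v_j\cdot x)_+$ with $\sigma_j=\pm1$, and let $s_{tj}=\mathbf 1\{v_j\cdot x_t>0\}$. Consider the following system in $v'\in\mathbb R^{rn}$:

$$
(2s_{tj}-1)\,v'_j\cdot x_t\ge0\quad\text{for all }t,j,\qquad \sum_j\sigma_js_{tj}\,v_j'\cdot x_t=g(x_t)\quad\text{for all }t .
$$

It is feasible, and each solution defines a block with the same training outputs as $g$. A minimal face of a polyhedron is defined by equalities. Hence some solution has the form $M^{-1}b$, padded with zeros, where $M$ is a nonsingular square submatrix of the coefficient matrix and $b$ is part of the right side. In particular, $|b|\le\sqrt N\|g\|_N$.

Over all signs and activation patterns there are finitely many square submatrices. Each has at most $rn$ rows, so its determinant is a polynomial in the non-constant coordinates of at most $rn$ inputs.

Suppose that this polynomial is not identically zero. For almost every choice of the $\xi$'s, it remains a nonzero polynomial in the last coordinates. By Step 2, almost surely on $E$ it does not vanish at $\eta=0$. By continuity, all these submatrices have bounded inverses for $\eta\le\eta_0$, whatever the labels are. Here $\eta_0>0$ and the bound depend only on $w$ and the $\xi$'s. This gives condition 1 of Lemma 14 with a finite $H$, and enlarging $H$ gives condition 2.

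The sampled values of $\xi_1$ are almost surely distinct. So $N$ neurons of the form $(\xi_1-\tau)_+$, with suitable thresholds $\tau$, give a nonsingular triangular matrix on the sample. This matrix does not depend on $\eta$, and it gives condition 3 with a finite $\Gamma$.

*Step 4: the loss.* By Lemma 14, almost surely on $E$, all $r$-block predictors are $L_0$-Lipschitz whenever $\eta\le\eta_0$. The finite constant $L_0$ depends only on $w$ and the $\xi$'s.

Choose a deterministic $\eta>0$ so small that, with probability at least $0.95$, the event $E$ holds, $\eta\le\eta_0$ and $\eta L_0\le1/200$. By Fubini's theorem, we can fix $w$ so that this probability over the sample is still at least $0.95$.

On this event, the predictions at the two points $(1,\xi,F(\xi)\pm\eta)$ differ by at most $1/100$ for every $\xi$. Their labels are $\pm1$, so the average squared error at these points is at least $(1-1/200)^2>0.99$. ∎
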